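# Dynamical synapses self-organize into a Gaussian free field: an exactly solvable diffusion model of non-conservative criticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the diffusion limit of a modular excitable network whose synapses are depressed by activity and recover between avalanches. The modules are coupled symmetrically, and the dynamics has no conservation law. On every finite connected network, the synaptic field converges from any initial state to a massive Gaussian free field. Its squared mass is $m=uh/r$, where $u$ is the depression, $h$ the drive and $r$ the recovery. We then consider a $d$-dimensional torus of $N$ modules, with $d\ge3$, $d\ne6$ and $D=\min(d,6)$. If $Nh\le1$ and $N^{-2/D}\le m\le1$, the stationary probability of an avalanche larger than $n\ge1$ is of order $Nh\,n^{-(D-2)/(D+2)}$, up to a cutoff of order $m^{-(D+2)/4}$. The size exponent is thus $6/5$, $4/3$ and $10/7$ in dimensions three, four and five, and $3/2$ above six. In dimension six it is $3/2$ up to logarithms. In dimensions one and two, at fixed total drive, the size distribution escapes to infinity as $m\to0$.

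## 1. Introduction

Self-organized criticality (SOC) was proposed to explain scale invariance in systems that nobody tunes [1]. Its theory is firmest when the bulk dynamics conserves something, as in the Abelian sandpile [2] and one-dimensional activated random walk [3]. Forest fires [4] and neuronal networks with depressing synapses [5] have no such law. Their avalanches consume a resource, and a slow process replaces it.

Whether this can produce true criticality is disputed. Bonachela, Muñoz and coworkers [6, 7] described these systems by Langevin equations for an activity field and a depleted background. They concluded that the background only hovers around a dynamical percolation point, and called this self-organized quasi-criticality (SOqC). Costa, Copelli and Kinouchi [8] argued from mean-field theory and simulations that soft enough recovery makes a network conservative on average, and critical (see also [9]). Forest-fire simulations suggest an upper critical dimension of six [10] and show broken scaling in the plane [11].

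The difficulty is that each avalanche runs through a medium shaped by all the earlier ones. Rigorous work on forest fires and related models covers the complete graph [12, 13], the line [14] and an obstruction in the plane [15]. The stationary state of the Bak–Sneppen model, whose rule is global, has also been identified [16]. We know of no earlier proof of non-mean-field exponents for a nearest-neighbor depletion and recovery model above one dimension.

Here we solve such a model. It is the diffusion limit of a modular version of the automaton of [8], with symmetric couplings and recovery between avalanches. We find its stationary state on every finite connected network (Theorem 1). For bounded total drive and a polynomially wide range of recovery rates, we obtain its size and cutoff exponents above two dimensions, with weaker bounds in dimension six (Theorem 2). In one and two dimensions, at fixed total drive, it has no critical limiting size distribution (Theorem 3).

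Several ideas have precedents.

- Gaussian stationary laws are known for Brownian motion with inert drift [17], which is close to the one-module case, and for self-repelling polymers [18].
- Our exponents equal the cluster-volume exponents of the free field on metric graphs, a static model introduced by Lupu [19]. They were established there by Cai and Ding [20] and by Drewitz, Prévost and Rodriguez [21]. The variable $\mathcal C$ in Lemma 3 is an analogue of the cluster capacity used in that work.
- Rodriguez, Shi and Zhang [22] used an entropy comparison with a more massive field for that model in high dimensions. See also [23] for entropy methods in percolation.

No percolation result is used in our proofs.

## 2. The model

A *network* is a connected graph $\Lambda$ of $N$ modules, with weights $W_{xy}=W_{yx}\ge0$, $W_{xx}=0$, and Laplacian $(\Delta f)_x=\sum_yW_{xy}(f_y-f_x)$. Module $x$ has an activity $\rho_x\ge0$ and a synaptic variable $J_x\in\mathbb R$, the rescaled excess of its branching ratio over one. Fix $h,u,r>0$. One round consists of the following steps.

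- **Driving.** Set $\rho_x(0)=h$ for all $x$.
- **Firing and depression.** With independent Brownian motions $B_x$, run
$$d\rho_x=\big[(\Delta\rho)_x+(J_x-us_x(t))\rho_x\big]dt+\sqrt{\rho_x}\,dB_x,\qquad s_x(t)=\int_0^t\rho_x(t')\,dt', \tag{1}$$
until the activity dies out. Write $s_x=s_x(\infty)$. The avalanche size is $S=\sum_xs_x$.
- **Recovery.** Begin the next round with $J_x'=J_x-us_x+r$.

The rounds define a Markov chain on $\mathbb R^\Lambda$. Equation (1) is the Langevin equation of dynamical percolation, to which [6] reduces dissipative avalanche models. Section 4.4 derives the chain from excitable automata.

We use the notation
$$\eta=Nh,\qquad v=u/2,\qquad m=uh/r,\qquad p_t=e^{t\Delta},$$
$$H_m=m-\Delta,\qquad H_m^s=H_m+v\,\mathrm{diag}(s),\qquad G_m=H_m^{-1},\qquad G_m^s=(H_m^s)^{-1}.$$
Thus $\eta$ is the total drive, and small $m$ means that driving is slow compared with recovery. We omit the index $m$ when it is clear. The scalar product and norm are Euclidean.

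By the Feynman–Kac formula, the entries of $G^s$ are nonnegative and decrease with $s$. Also,
$$G\mathbf 1=m^{-1}\mathbf 1,\qquad G-G^s=v\,G^s\,\mathrm{diag}(s)\,G. \tag{2}$$

## 3. Exact analysis

**Theorem 1.** *On every network, and for all $h,u,r>0$, the chain has the unique stationary law*
$$\pi=\mathcal N\Big(\big(\tfrac r2-m\big)\mathbf 1,\ \tfrac u2\,(m-\Delta)^{-1}\Big).$$
*It converges to $\pi$ in total variation from every initial state.*

### 3.1. The law of one avalanche

Let $\mathbf Q$ be the law of (1) with the term $(J_x-us_x)\rho_x$ deleted. This branching diffusion is well posed [24]. Its total activity is a critical Feller diffusion, so it dies out in finite time.

**Lemma 1.** *For each $J$, equation (1) has a unique solution law $\mathbf P_J$. It dies out in finite time, and*
$$\log\frac{d\mathbf P_J}{d\mathbf Q}=-\langle J,h\mathbf 1+\Delta s\rangle-\frac12\sum_xs_xJ_x^2+v\sum_xs_x^2J_x+\Theta, \tag{3}$$
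*where the path functional $\Theta$ does not depend on $J$.*

*Proof.* Under $\mathbf Q$, the processes $X_x(t)=\rho_x(t)-h-(\Delta s(t))_x$ are orthogonal martingales with quadratic variations $s_x(t)$. Put
$$L_t=\exp\sum_x\Big(\int_0^t(J_x-us_x)\,dX_x-\frac12\int_0^t(J_x-us_x)^2\,ds_x\Big).$$
Let $T_R$ be the first time that $\sum_xs_x(t)=R$. By Novikov's criterion and Girsanov's theorem, $L_{T_R}\mathbf Q$ is a probability measure under which (1) holds up to $T_R$. Reversing the change of measure shows that every solution has this law up to $T_R$.

Under this measure, up to $T_R$,
$$0\le\sum_x\rho_x(t)=\eta+\langle J,s(t)\rangle-v\|s(t)\|^2+\text{a martingale of variance at most }R.$$
On $\{T_R<\infty\}$ the martingale ends at a value of at least $vR^2/N-R\max_x|J_x|-\eta$. By Chebyshev's inequality, the probability of this event tends to zero as $R\to\infty$. Hence $L_\infty\mathbf Q$ has total mass one and is the unique solution law. It inherits extinction from $\mathbf Q$. Expanding $\log L_\infty$ and using $X(\infty)=-h\mathbf 1-\Delta s$ gives (3). ∎

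### 3.2. The synapses given the avalanche

Let $\mathbf P^m=\int\mathbf P_J\,\pi(dJ)$, with expectation $\mathbf E^m$. When we vary $m$, we keep $h$ and $u$ fixed and vary $r$. Put $\varphi=J+m\mathbf 1$. Under $\pi$ it has law $\mathcal N\big((vh/m)\mathbf 1,vG\big)$.

**Lemma 2.** *If $J\sim\pi$, then conditionally on the whole avalanche,*
$$\varphi\sim\mathcal N(vs,\ vG^s). \tag{4}$$
*Moreover, for a path functional $\Theta'$ that does not depend on $m$,*
$$\log\frac{d\mathbf P^m}{d\mathbf Q}=\frac12\log\frac{\det H_m}{\det H^s_m}+m\eta-\frac{m^2S}2-\frac{vm\|s\|^2}2-\frac{v\eta^2}{2Nm}+\Theta'. \tag{5}$$

*Proof.* Since $\langle\mathbf 1,\Delta s\rangle=0$, the right side of (3) equals
$$\langle\varphi,H^ss-h\mathbf 1\rangle-\frac12\sum_xs_x\varphi_x^2+m\eta-\frac{m^2S}2-vm\|s\|^2+\Theta .$$
The density of $\varphi$ is
$$(2\pi v)^{-N/2}(\det H)^{1/2}\exp\Big(-\frac{\langle\varphi,H\varphi\rangle}{2v}+h\langle\varphi,\mathbf 1\rangle-\frac{v\eta^2}{2Nm}\Big).$$
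In the joint density, the terms $h\langle\varphi,\mathbf 1\rangle$ cancel. The remaining terms that contain $\varphi$ are
$$-\frac{\langle\varphi,H^s\varphi\rangle}{2v}+\langle\varphi,H^ss\rangle=-\frac{\langle\varphi-vs,H^s(\varphi-vs)\rangle}{2v}+\frac v2\langle s,H^ss\rangle .$$
This proves (4). Integrating over $\varphi$ gives (5), because the last term depends on $m$ only through $vm\|s\|^2/2$. ∎

### 3.3. Proof of Theorem 1

*Invariance.* The avalanche replaces $\varphi$ by $\varphi-2vs$. By (4), this field has conditional law $\mathcal N(-vs,vG^s)$, which is also the conditional law of $-\varphi$. So, in distribution, **an avalanche reverses the sign of the field**. The mean moves from $r/2$ to $-r/2$, and the law stays Gaussian with the same covariance. Recovery adds $r$ and restores the original law.

*Absolute continuity.* By Knight's theorem, under $\mathbf Q$ we can write $X_x(t)=\beta_x(s_x(t))$ with independent Brownian motions $\beta_x$. Let $w_x=\sum_yW_{xy}$ and $Y_x(a)=\max_{a'\le a}(w_xa'-\beta_x(a'))$. We have
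$$w_xs_x(t)-\beta_x(s_x(t))=h+(Ws(t))_x-\rho_x(t)\le h+(Ws)_x,$$
with equality at extinction. Thus $Y_x(s_x)=h+(Ws)_x$.

Suppose $s\in\prod_x[a_x,a_x+\delta]$, and put $b_x=h+(Wa)_x$. Then for every $x$,
$$Y_x(a_x)\le b_x+w_x\delta\quad\text{and}\quad Y_x(a_x+\delta)\ge b_x.$$
These events are independent over $x$. The function $F_x(a,b)=\Pr(Y_x(a)\le b)$ is smooth on $(0,\infty)^2$, and the event at $x$ has probability
$$F_x(a_x,b_x+w_x\delta)-F_x(a_x+\delta,b_x)=O(\delta),$$
locally uniformly in $a\in(0,\infty)^\Lambda$. All $s_x$ are positive, so $s$ has a density under $\mathbf Q$, and hence under each $\mathbf P_J$.

*Convergence.* Let $\mathcal P$ be the transition kernel. By (3) and Scheffé's lemma, $\mathbf P_J$ is continuous in $J$ in total variation. Translations act continuously on $L^1$, so $\mathcal P$ maps bounded measurable functions to continuous ones.

Fix $k\ge1$. If $\mathcal P^k1_E=1_E$ almost everywhere, then the continuous function $\mathcal P^k1_E$ takes only the values 0 and 1, so it is constant. Hence the $k$-step chain is ergodic under $\pi$. From almost every state, it therefore visits any given set of positive measure infinitely often. By absolute continuity of $\mathcal P$, this holds from every state.

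Since $k$ was arbitrary, the chain is Harris recurrent and aperiodic. Such a chain with an invariant probability converges to it in total variation from every state [25, Theorem 13.3.3]. ∎

### 3.4. Moments and entropy

Taking means and covariances in (4) gives
$$\mathbf E^ms=\frac hm\mathbf 1,\qquad \mathbf E^mS=\frac\eta m,\qquad v\,\mathrm{Cov}(s)=\mathbf E^m[G-G^s]. \tag{6}$$

**Lemma 3.** *Under $\mathbf P^m$, for every $\lambda\ge0$ and every vector $f\ge0$,*
$$\mathrm{Var}\,S\le\frac\eta{m^3},\qquad \mathbf E^me^{-\lambda S}\le\exp\big(-\eta(\sqrt{m^2+2\lambda}-m)\big), \tag{7}$$
$$\mathrm{Var}\langle f,s\rangle\le\mathbf E^m\langle f,s\rangle\,\sqrt{2\pi\langle f,Gf\rangle/v}. \tag{8}$$

*Proof.* The variable $X=(m/v)\langle\mathbf 1,\varphi\rangle$ is Gaussian with mean $\eta$. Given the avalanche, it is Gaussian with mean $mS$, and its variance is reduced by
$$\mathcal C=m^2\langle\mathbf 1,(G-G^s)\mathbf 1\rangle/v .$$
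By (2), $0\le\mathcal C\le S$. Hence $m^2\mathrm{Var}\,S=\mathbf E^m\mathcal C\le\eta/m$. Computing the mean of $e^{-\theta X}$ with and without conditioning gives, for $\theta\ge0$,
$$e^{-\theta\eta}=\mathbf E^me^{-\theta mS-\theta^2\mathcal C/2}\ge\mathbf E^me^{-(\theta m+\theta^2/2)S}.$$
This proves (7).

For (8), take $X=\langle f,\varphi\rangle$. It has mean $a=v\mathbf E^m\langle f,s\rangle\ge0$ and variance $\Sigma=v\langle f,Gf\rangle$. Its negative part therefore has mean at least $\sqrt{\Sigma/2\pi}-a/2$.

Given the avalanche, $X$ has mean $v\langle f,s\rangle\ge0$ and variance $\Sigma_s\le\Sigma$. Its negative part then has conditional mean at most $\sqrt{\Sigma_s/2\pi}$. Comparing the two bounds gives $\mathbf E^m[\sqrt\Sigma-\sqrt{\Sigma_s}]\le a\sqrt{\pi/2}$. Consequently
$$v^2\,\mathrm{Var}\langle f,s\rangle=\mathbf E^m[\Sigma-\Sigma_s]\le2\sqrt\Sigma\;\mathbf E^m[\sqrt\Sigma-\sqrt{\Sigma_s}]\le a\sqrt{2\pi\Sigma},$$
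which is (8). ∎

For $\mu\ge m$, let $\mathcal H(\mu,m)=\mathbf E^\mu\log(d\mathbf P^\mu/d\mathbf P^m)$ be the relative entropy.

**Lemma 4.** *On every network,*
$$\mathcal H(\mu,m)\le\tfrac12(\mu-m)^2\,\mathbf E^\mu\big[S+v\langle s,G_ms\rangle\big]. \tag{9}$$

*Proof.* Put $\delta=\mu-m$. For symmetric matrices $X<I$, let $\Phi(X)=-\log\det(I-X)-\mathrm{tr}\,X$. We have $H_m=H_\mu(I-\delta G_\mu)$, and likewise with the superscript $s$. So (5) gives
$$\log\frac{d\mathbf P^\mu}{d\mathbf P^m}=\frac{\Phi(\delta G_\mu)-\Phi(\delta G_\mu^s)}2+\frac\delta2\Big(\mathrm{tr}(G_\mu-G_\mu^s)-v\|s\|^2\Big)+\delta\eta-\frac{\mu^2-m^2}2S+\frac{v\eta^2\delta}{2Nm\mu}.$$
By (6), the large parenthesis has $\mathbf P^\mu$-mean $-v\eta^2/(N\mu^2)$. Hence
$$\mathcal H(\mu,m)=\frac12\mathbf E^\mu\big[\Phi(\delta G_\mu)-\Phi(\delta G^s_\mu)\big]+\frac{\delta^2}2\Big(\frac\eta\mu+\frac{v\eta^2}{Nm\mu^2}\Big).$$
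The function $\Phi$ is convex, and its gradient at $\delta G_\mu$ is $(I-\delta G_\mu)^{-1}-I=\delta G_m$. The expectation above is therefore at most
$$\delta^2\,\mathbf E^\mu\,\mathrm{tr}\big(G_m(G_\mu-G^s_\mu)\big)=\delta^2v\,\mathrm{tr}\big(G_m\mathrm{Cov}(s)\big).$$
Finally, $\mathbf E^\mu\langle s,G_ms\rangle=\mathrm{tr}(G_m\mathrm{Cov}(s))+\eta^2/(Nm\mu^2)$, which gives (9). ∎

## 4. Results

### 4.1. Critical exponents

We say that a network *has dimension $d>2$ with constant $\Gamma\ge1$* if the following conditions hold.

- **(H1)** $p_t(x,x)\le\Gamma(t^{-d/2}+N^{-1})$ for all $x$ and $t>0$.
- **(H2)** If $d<6$, then for each $\mu\in(0,1]$ there is a partition of $\Lambda$ into cells $B$ such that $|B|\le\Gamma\mu^{-d/2}$ and $\mu G_\mu1_B\ge1/\Gamma$ on $B$.

The number $d$ need not be an integer. The nearest-neighbor tori $(\mathbb Z/L\mathbb Z)^d$, $d\ge3$, satisfy both conditions with $\Gamma$ independent of $L$. Condition (H1) is the usual heat kernel bound. For (H2), use boxes with sides of order $\mu^{-1/2}$, or the whole torus if $L<\mu^{-1/2}$. A walk started in such a box lies in it at any given time $t\le1/\mu$ with probability bounded below.

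Expanders satisfy $p_t(x,x)\le e^{-ct}+1/N$, so they fall under the case $d>6$.

Set
$$D=\min(d,6),\qquad\alpha=\frac{D-2}{D+2},\qquad n_*(m)=m^{-(D+2)/4}.$$
In Sections 4.1 and 4.2, the constants $c,C>0$ depend only on $d$, $\Gamma$ and $u$.

**Theorem 2.** *Let the network have dimension $d>2$ with constant $\Gamma$. Assume that*
$$\eta\le1,\qquad\Gamma^{-1}N^{-2/D}\le m\le1. \tag{10}$$

*(i) If $d\ne6$, then*
$$c\,\eta\,n^{-\alpha}\le\mathbf P^m(S>n)\le C\,\eta\,n^{-\alpha}\qquad\text{for }1\le n\le c\,n_*(m).$$
*The upper bound holds for all $n\ge1$. If also $m\le c$, the cutoff satisfies*
$$c\,n_*(m)\le\mathbf E^mS^2/\mathbf E^mS\le C\,n_*(m).$$

*(ii) If $d=6$, $n\ge2$ and $n\log n\le cm^{-2}$, then*
$$c\,\eta\,(n\log n)^{-1/2}\le\mathbf P^m(S>n)\le C\,\eta\,(\log n/n)^{1/2}.$$

Fix $\eta$ and $d\ne6$, and let $N\to\infty$ and $m\to0$ in any way allowed by (10). The laws of $S$ are then tight, and every limit law has a tail of order $n^{-\alpha}$ for all $n\ge1$. The usual size exponent is $\tau=1+\alpha$. On a torus, the correlation length of the synaptic field is $\xi=m^{-1/2}$, and we obtain:

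| Dimension | 3 | 4 | 5 | above 6 |
|---|---|---|---|---|
| $\tau$ | $6/5$ | $4/3$ | $10/7$ | $3/2$ |
| Cutoff | $\xi^{5/2}$ | $\xi^3$ | $\xi^{7/2}$ | $\xi^4$ |
| Cutoff at $m=N^{-2/D}$ | $N^{5/6}$ | $N^{3/4}$ | $N^{7/10}$ | $N^{2/3}$ |

### 4.2. Proof of Theorem 2

To study size $n$, we compare $\mathbf P^m$ with a law $\mathbf P^\mu$ whose cutoff is of order $n$. Note that
$$n_*(\mu)^{1-\alpha}=\mu^{-1},\qquad n_*(\mu)^{-\alpha}=\mu^{(D-2)/4}.$$

**Lemma 5.** *Under the hypotheses of Theorem 2, for $m\le\mu\le1$,*
$$\mathbf E^\mu S^2\le C\,\frac\eta\mu\,n_*(\mu), \tag{11}$$
$$\mathcal H(\mu,m)\le C\,\eta\,\mu^{(D-2)/4}. \tag{12}$$
*For $d=6$, the right side of (12) carries an extra factor $\log(e/\mu)$.*

*Proof of (11).* We have $(\mathbf E^\mu S)^2=\eta^2/\mu^2\le\eta\,n_*(\mu)/\mu$, so it suffices to bound the variance. For $d\ge6$ this is (7).

For $d<6$, use the cells of (H2) and write $G=G_\mu$. Put
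$$R_B=G-G^{s1_B}=vG^{s1_B}\mathrm{diag}(s1_B)\,G.$$
By (2) and monotonicity in $s$, we have the entrywise inequalities
$$0\le R_B\le G-G^s\le\sum_{B'}R_{B'} .$$
Since $G\mathbf 1\le\Gamma G1_B$ on $B$, we get $R_B\mathbf 1\le\Gamma R_B1_B$. Using this twice, with the symmetry of $R_B$, gives
$$\langle\mathbf 1,R_B\mathbf 1\rangle\le\Gamma^2\langle1_B,R_B1_B\rangle\le\Gamma^2\langle1_B,(G-G^s)1_B\rangle .$$
Now (6), (8) and $\langle1_B,G1_B\rangle\le|B|/\mu$ yield
$$\mathrm{Var}\,S\le\Gamma^2\sum_B\mathrm{Var}\langle1_B,s\rangle\le C\,\frac\eta\mu\max_B(|B|/\mu)^{1/2}\le C\,\frac\eta\mu\,n_*(\mu).$$

*Proof of (12).* By (9), it is enough to show that
$$\mathbf E^\mu\langle s,G_ms\rangle=\int_0^\infty e^{-mt}\,\mathbf E^\mu\langle s,p_ts\rangle\,dt\le C\,\frac\eta\mu\,\mu^{(D-6)/4}, \tag{13}$$
with the extra logarithm when $d=6$. By (10),
$$\frac1{N\mu}\le\frac1{Nm}\le Cm^{D/2-1}\le C\mu^{D/2-1}.$$

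For $t>1/\mu$, use $\langle s,p_ts\rangle\le S^2\max_xp_t(x,x)$. By (H1) and (11), these times contribute at most
$$C\,\frac\eta\mu\,n_*(\mu)\Big(\mu^{d/2-1}+\frac1{Nm}\Big)\le C\,\frac\eta\mu\,\mu^{(D-6)/4}.$$

For $t\le1/\mu$, let $f_x=p_{t/2}(x,\cdot)$. Then $\langle s,p_ts\rangle=\sum_x\langle f_x,s\rangle^2$ and $\mathbf E^\mu\langle f_x,s\rangle=h/\mu$. By (H1) and $p_t(x,x)\le1$,
$$\langle f_x,G_\mu f_x\rangle=\int_0^\infty e^{-\mu t'}p_{t+t'}(x,x)\,dt'\le C\big((1+t)^{1-d/2}+\mu^{D/2-1}\big).$$
Applying (8) to each $f_x$ gives
$$\mathbf E^\mu\langle s,p_ts\rangle\le\frac{\eta^2}{N\mu^2}+C\,\frac\eta\mu\Big((1+t)^{(2-d)/4}+\mu^{(D-2)/4}\Big).$$
The first term is at most a constant times the last. Integrating over $[0,1/\mu]$ proves (13), since
$$\int_0^{1/\mu}(1+t)^{(2-d)/4}dt\le C\times\begin{cases}\mu^{(d-6)/4},&d<6,\\ \log(e/\mu),&d=6,\\ 1,&d>6.\end{cases}$$
∎

We now transfer estimates from $\mu$ to $m$. For a functional $0\le F\le1$, put $p=\mathbf E^\mu F$, $q=\mathbf E^mF$ and $\mathcal H=\mathcal H(\mu,m)$. Apply the data processing inequality to a coin of bias $F$. This gives
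$$\mathcal H\ge p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2.$$
Therefore
$$p\,e^{-1-\mathcal H/p}\le q\le2p+2\mathcal H. \tag{14}$$

*Upper bound for $d\ne6$.* Take $F=\min(S/n,1)$. If $1\le n\le n_*(m)$, choose $\mu\in[m,1]$ with $n_*(\mu)=n$. Then $p\le\eta/(\mu n)=\eta n^{-\alpha}$, and (12) gives $\mathcal H\le C\eta n^{-\alpha}$. By (14),
$$\mathbf E^m\min(S,n)\le C_1\eta\,n^{1-\alpha} \tag{15}$$
for a constant $C_1\ge1$. For $n>n_*(m)$, (15) follows directly from $\mathbf E^mS=\eta/m$. Markov's inequality gives the upper bound on the tail.

*Lower bound for $d\ne6$.* Choose $\mu=(2C_1n^{1-\alpha})^{-1}$. It lies in $[m,1]$ when $1\le n\le c\,n_*(m)$. Since $\mu$ also satisfies (10), we may apply (15) to $\mathbf P^\mu$. This gives
$$\mathbf E^\mu[S;\,S>n]\ge\eta/\mu-C_1\eta\,n^{1-\alpha}=\eta/(2\mu).$$
By the Cauchy–Schwarz inequality and (11),
$$p=\mathbf P^\mu(S>n)\ge\frac{\eta^2}{4\mu^2\,\mathbf E^\mu S^2}\ge c\,\eta\,\mu^{(D-2)/4}.$$
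Thus $\mathcal H/p\le C$ by (12). The left inequality of (14) gives $\mathbf P^m(S>n)\ge cp\ge c\,\eta\,n^{-\alpha}$.

*Cutoff.* The upper bound is (11). For the lower bound, use $\mathbf E^mS^2\ge n^2\mathbf P^m(S>n)$ at $n=c\,n_*(m)$, which is at least 1 for small $m$.

*Dimension six.* Use (14) with $F=\min(S/n,1)$ and $\mu=(n\log n)^{-1/2}$. This gives $\mathbf E^m\min(S,n)\le C\eta\sqrt{n\log n}$, and hence the upper bound. For $m^2\le\lambda\le1$, (7) gives
$$\tfrac13\eta\sqrt\lambda\le\mathbf E^m[1-e^{-\lambda S}]\le C\lambda\eta\sqrt{n\log n}+\mathbf P^m(S>n).$$
Taking $\sqrt\lambda$ to be a small constant times $(n\log n)^{-1/2}$ proves the lower bound. ∎

### 4.3. One and two dimensions

**Theorem 3.** *On any network, let $\eta\le1$, $m\le1$ and $g=\min_xG_m(x,x)$. For each $n\ge1$ there is a constant $C$, depending only on $n$ and $u$, such that*
$$\mathbf P^m(S\le n)\le\frac C{\eta\sqrt g},\qquad\mathbf P^m(1\le S\le n)\le\frac{C\eta}{\sqrt g}.$$
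*In particular, on tori of dimension one or two with $\eta$ fixed, $S\to\infty$ in probability as $m\to0$, uniformly in $N$.*

*Proof.* Put
$$\ell(m)=\log\frac{\det H_m^s}{\det H_m}=\log\det\big(I+v\,\mathrm{diag}(s)^{1/2}G_m\,\mathrm{diag}(s)^{1/2}\big).$$
A positive semidefinite matrix $X$ satisfies $1+\mathrm{tr}\,X\le\det(I+X)\le e^{\mathrm{tr}\,X}$. So $\ell(1)\le vS$ and $\ell(m)\ge\log(1+vgS)$. By (5),
$$\frac{d\mathbf P^m}{d\mathbf P^1}\le\frac{\exp\big(\tfrac12(1+v)S+\tfrac12vS^2\big)}{\sqrt{1+vgS}}.$$
On $\{S\le n\}$ this is at most $C(gS)^{-1/2}$.

The second bound now follows from $\mathbf P^1(S\ge1)\le\mathbf E^1S=\eta$. The first follows from (7), since
$$\mathbf E^1S^{-1/2}=\int_0^\infty\frac{\mathbf E^1e^{-\lambda S}}{\sqrt{\pi\lambda}}\,d\lambda\le e^\eta\int_0^\infty\frac{e^{-\eta\sqrt{2\lambda}}}{\sqrt{\pi\lambda}}\,d\lambda\le\frac C\eta .$$
On a torus, $g$ is at least the corresponding Green function of $\mathbb Z^d$. For $d\le2$, that quantity diverges as $m\to0$. ∎

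At fixed $\eta$, the mean size diverges only if $m\to0$. So in one and two dimensions, no choice of recovery rates gives a tight size distribution with diverging mean.

### 4.4. Derivation from excitable automata

Place $M$ excitable automata in each module. As in [8], neuron $j$ has $K\ge2$ outgoing synapses, here with a common strength $P_j$. Fix $A\in(1/K,1]$ and $u_0\in(0,1)$, and put $\gamma=1-1/K$.

- **Driving.** Starting from quiescence, $\lfloor\gamma hM^{1/3}\rfloor$ uniformly chosen neurons fire in each module.
- **Firing.** Each synapse of a firing neuron $j$ in module $x$ draws a fresh target. It selects module $y\ne x$ with probability $M^{-1/3}W_{xy}$ and module $x$ otherwise, and then a uniform neuron there. It transmits with probability $P_j$. A quiescent neuron that receives a transmission fires at the next step, and is then refractory for a fixed number of steps.
- **Depression.** After $j$ fires, $P_j$ is multiplied by $1-u_0$.
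- **Recovery.** When the avalanche ends, each $P_j$ increases by $rM^{-1/3}(A-P_j)/(AK-1)$.

Let $\sigma_x$ be the average of $KP_j$ over module $x$. The scaling is that of the critical epidemic [26].

**Proposition 4.** *Fix the network and the number of rounds, and start with $KP_j=1+M^{-1/3}J_x$ throughout module $x$. As $M\to\infty$, the variables $M^{1/3}(\sigma_x-1)$ and the spike counts divided by $\gamma M^{2/3}$ converge jointly in law to the variables $J_x$ and $s_x$ of Section 2, with $u=\gamma u_0$.*

*Proof.* Call a neuron *used* if it has fired at an earlier step. By induction over rounds, we may assume the following at the start of a round:

- the rescaled $\sigma_x$ converge, and $O(M^{2/3})$ neurons are used;
- unused neurons have $KP_j=1+O(M^{-1/3})$;
- all neurons have $KP_j\le1+CM^{-1/3}$.

The number of firing neurons is then dominated by a Galton–Watson process with $\mathrm{Bin}(K,(1+CM^{-1/3})/K)$ offspring. Fix $T$. Stopping on an event of arbitrarily small probability, we may assume that $O(M^{1/3})$ neurons fire in each of the first $TM^{1/3}$ steps. The number $U$ of used neurons firing in a given step then has bounded mean.

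Let $Y_x$ be the sum of $KP_j$ over the firing neurons of module $x$. In one step, $\sigma_x$ decreases by exactly $u_0Y_x/M$. Let $\hat Y_x$ be the sum of $KP_i$ over the targets $i$ of all transmissions into module $x$, counted with multiplicity. Given the past, $\hat Y$ is a sum of $O(M^{1/3})$ independent bounded vectors, with
$$\mathbf E\hat Y_x=\sigma_x\big(Y_x+M^{-1/3}(\Delta Y)_x\big),\qquad\mathrm{Cov}(\hat Y_x,\hat Y_y)=\gamma Y_x\delta_{xy}+O(1+U).$$
Its centered fourth moments are $O(M^{2/3})$. The next value of $Y$ differs from $\hat Y$ only through repeated or non-quiescent targets. Their expected number is $O(M^{-1/3})$ per step, and so $O(1)$ in total.

Measure time in units of $M^{1/3}$ steps. By these estimates and the martingale diffusion approximation [27, Section 7.4], the processes $\big(Y/(\gamma M^{1/3}),\,M^{1/3}(\sigma-1)\big)$ are tight on $[0,T]$. Every limit has the form $(\rho,\,J-us(t))$ with $\rho$ solving (1). Lemma 1 identifies its law. The bound on $U$ also gives convergence of the spike counts up to time $T$.

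For large $T$, the limit is extinct at time $T$ with probability close to one. On that event, in a Skorokhod coupling, $o(M^{1/3})$ neurons are still firing. In the dominating process, each line survives another $M^{1/3}$ steps with probability $O(M^{-1/3})$, and has mean progeny $O(M^{1/3})$ over those steps. So with probability tending to one, the avalanche ends after $o(M^{2/3})$ further spikes.

Recovery then adds $r+o(1)$ to $M^{1/3}(\sigma_x-1)$, and the induction hypotheses hold again. ∎

## 5. Discussion

Costa, Copelli and Kinouchi [8] tested their network against three features of SOqC drawn from [6, 7]. We take these in turn for the present model.

**A) Persistent fluctuations.** By Theorem 1, the network average of $J$ is Gaussian, with mean $r/2-m$ and variance exactly $r/(2\eta)$. Under (10), both vanish as $N\to\infty$ and $m\to0$, while each $J_x$ keeps a bounded variance. This is the behavior anticipated in [8]. In one and two dimensions the variance of each $J_x$ diverges as $m\to0$, even when that of the average vanishes. A sharply concentrated global branching ratio therefore does not by itself imply a critical size distribution.

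**B) Universality class.** Each avalanche follows the equation of dynamical percolation, but it runs in a medium with free-field correlations. On tori, the resulting size exponents equal those of metric-graph free-field clusters [20, 21]. We have proved equality of these exponents only, and have not identified a scaling limit. The special roles of dimensions two and six agree with forest-fire simulations [10, 11], although our theorems do not cover the Drossel–Schwabl automaton.

**C) Tuning.** A separation of time scales is necessary. If the recovery per unit drive, $r/\eta$, is a constant times $1/N$, then $m$ is constant. By (6) and (7), the mean and variance of $S$ then stay bounded.

Beyond that separation, the exponents need no tuning. For $d>2$, $d\ne6$, Theorem 2 gives the same power law with a diverging cutoff for every $u$, throughout the range
$$N^{-1}\ll r/\eta\lesssim N^{-1+2/D}.$$
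The shape of the distribution near its cutoff may still vary across this range, as observed in [6]. Our bounds do not determine that shape.

The exact solution relies on symmetric couplings, on the form of (1), and on recovery acting between avalanches. In [8], recovery acts at every time step and avalanches start from a single neuron. Our results describe the modular automaton when the limits are taken in the order $M\to\infty$, then long time, then $N\to\infty$. Exchanging these limits, finding the duration exponent, and determining the logarithmic correction in dimension six are left open.
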